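# Random-Order Replanning in Monotone Mean Field Games: Stability and Approximate Nash Play in a Single Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ players who play a stochastic differential game of mean field type once, starting from erroneous forecasts. At prescribed times a uniformly drawn player best responds, from her current state, to the aggregate of the posted plans, and then posts her new plan. We assume that the coupling is monotone and regular, that the individual problems are regular and strongly convex in the control, and that $N$ exceeds a threshold independent of the revision times. The game may be nonlinear, need not have a potential, and may have common noise.

When revisions accumulate, the plans converge in mean square to the mean field equilibrium restarted from the states reached. No spectral or small-gain condition is needed. Suppose next that revisions continue to the terminal time and that any $N$ consecutive gaps between them total at most $\delta$. For bounded interactions, the protocol is then an $O(\delta+1/N)$-Nash equilibrium, even if false posts are allowed. For smooth games on the torus with Lipschitz Hamiltonian and i.i.d. initial states, the realized trajectories lie within $O(\delta+1/N)$ of those of the exact closed-loop $N$-player Nash equilibrium. By contrast, in a well-posed nonmonotone example, replanning diverges above a sharp revision rate proportional to $\log N$.

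**Key words.** mean field games, asynchronous replanning, monotonicity, closed-loop Nash equilibrium, common noise, Zeno accumulation

**MSC codes.** 91A16, 91A26, 49N80, 93E15

## 1. Introduction

We consider a large stochastic differential game that is played only once. Each player begins with a plan computed from a forecast that may be wrong. While the game runs, the players take turns revising. The reviser treats all other plans as frozen and solves her own control problem on the remaining horizon. Actions already taken cannot be undone.

Jin, Yao, and Zhang [9] introduced this kind of continuation replanning for two linear–quadratic (LQ) populations, each revising as a block. At an accumulation of revisions they prove convergence to the restarted equilibrium under a spectral condition, and they show that plans can diverge without it. Their finite-population estimate concerns a fixed number of opportunities and carries no Nash property.

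This leaves two questions. First, can replanning be stable in a structural class of nonlinear games, uniformly in the number of revisions and in the population size? Second, is the play that it produces a Nash equilibrium of the original game? We answer both, the second up to an explicit error, for monotone games in which many individuals revise in random order and share the aggregate of their plans.

**Stability for arbitrary revision times.** The main quantity is the average *continuation regret*, which is what a player would save by replanning now. Between revisions its expectation cannot increase, by dynamic programming. A random revision removes a fraction $1/N$ of it. The revision also changes the other players' regrets, but monotonicity makes the expected first-order change nonpositive. This gives a contraction that holds for every sequence of revision times (Theorem 4.1), and convergence at Zeno accumulations (Theorem 4.3). The divergent game of [9] is monotone, so it becomes stable when its agents revise individually (Remark 4.4).

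**Nash properties of the realized play.** Suppose each player revises on average at least once in time $\delta$. For smooth monotone games on the torus with Lipschitz Hamiltonian and i.i.d. initial states, Theorem 5.3 gives
$$
\max_i\Big(\mathbb E\sup_{t\le T}|X^i_t-Y^i_t|^2\Big)^{1/2}\le C\Big(\delta+\frac1N\Big).
$$
Here $X$ is the replanning process and $Y$ is the exact closed-loop Nash equilibrium driven by the same noises. That equilibrium is defined by $N$ coupled equations in dimension $Nd$, and its strategies use all current states. A replanning player solves only $d$-dimensional control problems and reads only an aggregate. If $\delta=o(N^{-1/2})$, the two processes agree even at the scale of the central limit theorem.

For bounded interactions, Theorem 5.4 shows that a player gains at most $C(\delta+1/N)$ by leaving the protocol or by misreporting. Neither result places an upper bound on the frequency of revisions.

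**Failure without monotonicity.** Well-posedness alone does not give this uniformity. In the LQ game of Proposition 5.5, every continuation equilibrium is unique. Replanning at rate $c\log N$ per player converges if $c<24/13$ and diverges if $c>24/13$.

**Related work.** The continuation responses, their persistence under restriction, and the Zeno question come from [9]. In that paper each population reconstructs the other's plan from local observations. We assume instead that the aggregate of the plans is public, and we do not study reconstruction.

Fictitious play for mean field games [4, 14] and decentralized best-response schemes [7, 11] iterate on a fixed game, so no irreversible action is taken between iterations. Quasi-stationary and short-horizon adjustment [1, 5, 13] does run within one play, but it replaces the remaining horizon by a myopic problem.

The use of regret as a Lyapunov function for best responses in static monotone games is due to Hofbauer and Sandholm [8]. Perrin et al. [14] use it for continuous-time fictitious play, also with common noise. We carry this idea to a shrinking horizon with finitely many players and privately moving states. Keeping an average of stale contributions and refreshing one at random is familiar from incremental optimization [12]. Lemma 3.2 is a quantitative form of the Lasry–Lions uniqueness argument [10].

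Theorem 5.3 relies on the comparison between the Nash system and the master equation due to Cardaliaguet, Delarue, Lasry, and Lions [3]; see also [6]. Our other results do not use it. The mechanism of the counterexample, in which noise destroys a delayed loss of stability, is known in slow–fast systems [2]. A related logarithmic breakdown in the horizon appears in [15].

**Organization.** Section 2 defines the game and the protocol, and Section 3 gives the basic estimates. Section 4 proves stability. Section 5 contains the Nash properties and the counterexample. The appendices verify the assumptions for two model classes and complete the calculations for the counterexample.

## 2. Model and replanning protocol

### 2.1. Baseline game

We work on a product probability space $\Omega^0\times\Omega^1$. The first factor carries the common Brownian motion $W$, its completed filtration $\mathbb F^0=(\mathcal F^0_t)$, and the expectation $\mathbb E^0$. The second carries the following mutually independent objects: the initial configuration $X_0$, Brownian motions $B^1,\dots,B^N$, and labels $I_1,I_2,\dots$ uniform on $\{1,\dots,N\}$. We write $\operatorname{av}_j=N^{-1}\sum_{j=1}^N$.

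Player $i$ controls an $\mathbb R^d$-valued state
$$
dX^i_t=b_i(X^i_t,\alpha^i_t)\,dt+\sigma_i\,dB^i_t+\sigma^0_i\,dW_t. \tag{2.1}
$$
Players interact through features $\varphi_i:\mathbb R^d\to\mathcal H$, where $\mathcal H$ is a separable Hilbert space. The aggregate is $z_s=\operatorname{av}_j\varphi_j(X^j_s)$. It may encode the whole empirical measure. Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. The cost is
$$
\mathcal J_i=\mathbb E\Big[\int_0^TL_i(X^i_s,\alpha^i_s)\,ds+g_i(X^i_T)+\int_{[0,T]}\langle f_s(z_s),\varphi_i(X^i_s)\rangle\,\nu(ds)\Big], \tag{2.2}
$$
where $f_s=f^{\rm run}$ for $s<T$ and $f_T=f^{\rm ter}$. The dependence of the data on $i$ allows several populations. Fix a constant $K\ge1$.

**Assumption 2.1 (Basic data).** The maps $b_i,\varphi_i$ are $K$-Lipschitz, and $|b_i(0,0)|$, $|\varphi_i(0)|$, $|\sigma_i|$, $|\sigma^0_i|$ are at most $K$. There are closed convex sets $D,\Pi\subset\mathcal H$ such that each $\varphi_i$ takes values in $D$ and $f_s:D\to\Pi$. The map $f_s$ is $K$-Lipschitz, $|f_s(z)|\le K(1+|z|)$, and there are linear maps $f'_s(z)$ of norm at most $K$ with
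$$
|f_s(z')-f_s(z)-f_s'(z)(z'-z)|\le K|z'-z|^2,\qquad z,z'\in D. \tag{2.3}
$$
Either the left side of (2.3) vanishes (the *affine case*), or $D$ lies in the ball of radius $K$ (the *bounded case*).

**Assumption 2.2 (Monotonicity).** For all $s$ and all $z,z'\in D$, we have $\langle f_s(z)-f_s(z'),z-z'\rangle\ge0$.

### 2.2. Price paths and individual continuation responses

Let $\mathbb L_t$ be the Hilbert space of $\mathbb F^0$-progressive $\mathcal H$-valued processes $w$ on $[t,T]$ with $\|w\|_t<\infty$, where
$$
|w|_t^2:=\mathbb E^0\Big[\int_{[t,T]}|w_s|^2\nu(ds)\,\Big|\,\mathcal F^0_t\Big],\qquad \|w\|_t^2:=\mathbb E^0|w|_t^2 .
$$
Its inner product is $\langle\cdot,\cdot\rangle_t$. Restrictions to later intervals are implicit, and they do not increase the norm. A *price path* is a $\Pi$-valued element of $\mathbb L_t$. A $D$-valued $m\in\mathbb L_t$ generates the price path $f(m)_s:=f_s(m_s)$. A *boundary state* at time $t$ is an element $\xi\in L^2(\mathcal F_t^0;\mathbb R^d)$, with norm $\|\xi\|$. Without common noise, $\Omega^0$ can be taken trivial and all these objects are deterministic.

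Consider (2.1) started from $(t,\xi)$ and driven by $W$ and an auxiliary Brownian motion $B'$. Admissible controls are square integrable and progressive for $(W,B')$. Let $J_i(t,\xi;\alpha,w)$ be the cost (2.2) on $[t,T]$, with $f_s(z_s)$ replaced by $w_s$.

**Assumption 2.3 (Regular individual responses).** For each $i$ and each price path $w$, there are $\mathbb F^0$-progressive fields $a_i^w(t,x)$ and $\ell_i^w(t,x,\alpha)$ with the following properties. The feedback satisfies
$$
|a_i^w(t,x)-a_i^{w'}(t,x')|\le K(|x-x'|+|w-w'|_t),\qquad |a_i^w(t,0)|\le K(1+|w|_t). \tag{2.4}
$$
Its cost satisfies $|J_i(t,\xi;a_i^w,w)|\le K(1+\|\xi\|^2+\|w\|_t^2)$. For every admissible $\alpha$ with state $X$,
$$
J_i(t,\xi;\alpha,w)-J_i(t,\xi;a_i^w,w)=\mathbb E\int_t^T\ell_i^w(s,X_s,\alpha_s)\,ds. \tag{2.5}
$$
Finally,
$$
\ell_i^w(t,x,\alpha)\ge K^{-1}|\alpha-a_i^w(t,x)|^2,\qquad \ell_i^w\big(t,x,a_i^{w'}(t,x)\big)\le K|w-w'|_t^2. \tag{2.6}
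$$

This is the usual verification identity for a single player, and it places no restriction on the strength of the coupling. By (2.4), the feedbacks have jointly measurable versions when $w$ depends measurably on $\omega^1$. We always use such versions.

Appendix A verifies Assumptions 2.1 and 2.3 for two classes.

**Smooth games on the torus.** The data are periodic, and $dX^i=\alpha^i dt+\sqrt2\,dB^i+\beta\,dW$ with $\beta\ge0$. The running and terminal costs are $L(x,\alpha)+F(x,\mu)$ and $G(x,\mu)$, where $\mu$ is the empirical measure and $L(x,\alpha)=\sup_p\{-\alpha\cdot p-H(x,p)\}$.

The functions $F,G$ have three continuous linear functional derivatives in $\mu$. Both they and these derivatives have bounded spatial derivatives of all orders, uniformly in $\mu$. The Hamiltonian is either $|p|^2/2$ or a *Lipschitz Hamiltonian*. By the latter we mean a smooth $H$ with $D^2_{pp}H>0$ whose derivatives of positive order are bounded. In this class Assumption 2.2 is the Lasry–Lions condition on $F$ and $G$.

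**LQ games.** Here $b_i$ and $\varphi_i$ are linear and $f_s$ is affine. The costs $L_i,g_i$ are quadratic, with nonnegative state weights and a positive definite control weight. There are finitely many types of player, and the noises may be degenerate.

### 2.3. Opportunities and posted plans

If $X$ follows $a_i^w$ from $(t,\xi)$, its *forecast* is the $D$-valued element of $\mathbb L_t$ given by
$$
Z_i(t,\xi;w)_s:=\mathbb E'\varphi_i(X_s),
$$
where $\mathbb E'$ integrates over $B'$ only. Forecasts and prices are thus contingent on the common noise.

A *schedule* is any deterministic sequence $0=\tau_0\le\tau_1\le\cdots\le T$. Put $\bar t=\lim_k\tau_k$. A finite schedule is represented by $\tau_k=T$ for large $k$.

Player $j$ starts with an arbitrary price path $w_0^j$, her *belief*, which may depend on $X_0$. We assume $\mathbb E|X_0^j|^2+\mathbb E\|w^j_0\|_0^2\le K$. She posts $\zeta_0^j=Z_j(0,X_0^j;w_0^j)$. After $k$ opportunities, a public board displays
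$$
m_k=\operatorname{av}_j\zeta^j_k,\qquad y_k=f(m_k).
$$
On $[\tau_k,\tau_{k+1})$, player $j$ executes $\alpha^j_t=a_j^{w^j_k}(t,X^j_t)$. At time $\tau_{k+1}$, player $i=I_{k+1}$ sets
$$
w^i_{k+1}=y_k,\qquad \zeta^i_{k+1}=Z_i(\tau_{k+1},X^i_{\tau_{k+1}};y_k). \tag{2.7}
$$
All other beliefs and posts are unchanged. In particular, a player's idiosyncratic noise reaches the board only at her own opportunities.

For fixed $\omega^1$, the variable $X^i_t$ is a boundary state. We therefore regard states, beliefs, and posts as Hilbert-valued random variables on $\Omega^1$. Constants $C$ depend only on $K$ and $T$, and on the fixed model data in statements about a specific class. They never depend on $N$ or on the schedule.

## 3. Continuation regret and equilibrium residual

The *continuation regret* of belief $w$ at price $y$ is
$$
r_i(t,\xi;w,y):=J_i(t,\xi;a_i^w,y)-J_i(t,\xi;a_i^y,y).
$$
We omit $i,t,\xi$ when they are fixed.

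**Lemma 3.1 (One-player estimates).** *Under Assumptions 2.1 and 2.3, all price paths $w,y,y'$ and boundary states $\xi,\xi'$ satisfy*
$$
\|Z(t,\xi;w)-Z(t,\xi';y)\|_t\le C(\|\xi-\xi'\|+\|w-y\|_t), \tag{3.1}
$$
$$
C^{-1}\|Z(w)-Z(y)\|_t^2\le r(w,y)\le C\|w-y\|_t^2, \tag{3.2}
$$
$$
r(w,y')=r(w,y)+\langle y'-y,Z(w)-Z(y)\rangle_t+r(y,y'). \tag{3.3}
$$
*If $X$ follows $a^w$ from $(t,\xi)$ and $t\le t'\le T$, then, on $[t',T]$,*
$$
\mathbb E'Z(t',X_{t'};w)=Z(t,\xi;w),\qquad \mathbb E'\|Z(t',X_{t'};w)-Z(t,\xi;w)\|_{t'}^2\le C(t'-t), \tag{3.4}
$$
$$
\mathbb E'r(t',X_{t'};w,y)\le r(t,\xi;w,y). \tag{3.5}
$$

*Proof.* Estimate (3.1) follows from (2.4) and Gronwall's inequality. Let $X^w,X^y$ follow $a^w,a^y$ from $(t,\xi)$ with the same noises. By (2.5),
$$
r(w,y)=\mathbb E\int_t^T\ell^y\big(s,X^w_s,a^w(s,X^w_s)\big)\,ds. \tag{3.6}
$$
Since $a^y$ is Lipschitz in $x$, Gronwall's inequality also gives
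$$
\mathbb E\sup_s|X^w_s-X^y_s|^2\le C\,\mathbb E\int_t^T|a^w-a^y|^2(s,X^w_s)\,ds.
$$
Both bounds in (3.2) now follow from (2.6).

We have $J(t,\xi;a^w,y)=c(w)+\langle y,Z(w)\rangle_t$, where $c(w)$ does not depend on $y$. Substitution gives (3.3).

For fixed $\omega^0$, the state is Markov. This proves the identity in (3.4). It also proves (3.5), whose left side is (3.6) with the nonnegative integral over $[t,t']$ removed.

Finally, take two copies $X,\tilde X$ with the same $\xi$ and $W$ and independent auxiliary noises. Then $\mathbb E|X_{t'}-\tilde X_{t'}|^2\le C(t'-t)$, and (3.1) gives the variance bound in (3.4). ∎

For a configuration $\xi=(\xi^1,\dots,\xi^N)$, define
$$
\bar Z(t,\xi;y):=\operatorname{av}_jZ_j(t,\xi^j;y),\qquad \operatorname{Res}(t,\xi;y):=\|y-f(\bar Z(t,\xi;y))\|_t .
$$
A price path with zero residual is a *continuation mean field equilibrium* from $(t,\xi)$: the optimal responses to it reproduce it.

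**Lemma 3.2 (Residual bound).** *Under Assumptions 2.1–2.3,*
$$
\|y-y'\|_t\le C\big(\operatorname{Res}(t,\xi;y)+\operatorname{Res}(t,\xi';y')+\operatorname{av}_j\|\xi^j-\xi'^j\|\big).
$$

*Proof.* Put $z=\bar Z(t,\xi;y)$, $z'=\bar Z(t,\xi;y')$, $e=y-f(z)$, and $e'=y'-f(z')$. By (3.3),
$$
r_j(y,y')+r_j(y',y)=-\langle y-y',Z_j(y)-Z_j(y')\rangle_t.
$$
Average over $j$, and use (3.2), Jensen's inequality, and monotonicity:
$$
C^{-1}\|z-z'\|_t^2\le-\langle y-y',z-z'\rangle_t\le-\langle e-e',z-z'\rangle_t .
$$
Hence $\|z-z'\|_t\le C\|e-e'\|_t$, and so $\|y-y'\|_t\le C\|e-e'\|_t$. Finally, $\|e\|_t=\operatorname{Res}(t,\xi;y)$, while (3.1) gives $\|e'\|_t\le\operatorname{Res}(t,\xi';y')+C\operatorname{av}_j\|\xi^j-\xi'^j\|$. ∎

## 4. Asynchronous replanning and stability

### 4.1. A contraction valid for every schedule

Let $\theta^j_k$ be the time of player $j$'s last revision among the first $k$ opportunities, or $0$ if there is none. The expected age of a post just before opportunity $k+1$ is
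$$
A_k:=\mathbb E(\tau_{k+1}-\theta_k^j)=\sum_{n=0}^k\Big(1-\frac1N\Big)^{k-n}(\tau_{n+1}-\tau_n). \tag{4.1}
$$
Indeed, the $n$th gap contributes exactly when $j\notin\{I_{n+1},\dots,I_k\}$. Put
$$
q:=1-\frac1{2N},\qquad e_k:=\max_j\mathbb E\|w^j_k-y_k\|_{\tau_k}^2 .
$$

**Theorem 4.1 (Uniform stability).** *Under Assumptions 2.1–2.3, there is $N_0=N_0(K,T)$ such that, for $N\ge N_0$, every schedule, and every $k$,*
$$
e_k\le Cq^k+\frac C{N^2}\sum_{l<k}q^{k-1-l}A_l, \tag{4.2}
$$
$$
\mathbb E\operatorname{Res}(t,X_t;y_k)^2\le C\Big(e_k+\frac{A_k}N\Big),\qquad \tau_k\le t\le\tau_{k+1}. \tag{4.3}
$$

*Proof.* *Step 1: conditioning on reported information.* Let $\mathcal G_k$ be the $\sigma$-field on $\Omega^1$ generated by $X_0$, by $I_1,\dots,I_k$, and by the stopped paths $B^j_{\cdot\wedge\theta_k^j}$. These $\sigma$-fields increase with $k$. Write $\mathbb E_k$ for conditional expectation on $\Omega^1$ given $\mathcal G_k$.

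By induction, $w^j_k$, $X^j_{\theta^j_k}$, and $\zeta_k^j=Z_j(\theta_k^j,X^j_{\theta_k^j};w^j_k)$ are $\mathcal G_k$-measurable and square integrable. The labels are independent of the noises. Hence, given $\mathcal G_k$, the increments of the $B^j$ after $\theta^j_k$ are independent Brownian motions, and they are independent of $I_{k+1}$. Define
$$
R_k:=\operatorname{av}_j\mathbb E_k\,r_j(\tau_k,X^j_{\tau_k};w_k^j,y_k),\qquad S_k^j:=\|w^j_k-y_k\|_{\tau_k}^2,\qquad h_k:=\operatorname{av}_j(\tau_{k+1}-\theta^j_k).
$$

In Steps 1–4 put $t=\tau_{k+1}$, take norms in $\mathbb L_t$, and drop the index $k$ from $w^j,\zeta^j,m,y$. Set
$$
\rho_j=\mathbb E_kr_j(t,X_t^j;w^j,y),\qquad \Delta_j=Z_j(t,X^j_t;y)-\zeta^j,\qquad d_j=-\mathbb E_k\Delta_j,\qquad \bar d=\operatorname{av}_jd_j .
$$
By (3.4), $d_j=\mathbb E_k[Z_j(t,X_t^j;w^j)-Z_j(t,X_t^j;y)]$. Therefore (3.2), (3.4), and (3.5) give
$$
\operatorname{av}_j\rho_j\le R_k,\qquad \|d_j\|^2\le C\rho_j,\qquad \operatorname{av}_j\mathbb E_k\|\Delta_j\|^2\le C(R_k+h_k). \tag{4.4}
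$$

*Step 2: the price increment.* If $I_{k+1}=i$, the price changes by $\eta_i=f(m+\Delta_i/N)-f(m)$. By (4.4),
$$
\operatorname{av}_i\mathbb E_k\|\eta_i\|^2\le C(R_k+h_k)/N^2. \tag{4.5}
$$
Write $\mathbb E_k\eta_i=-f'(m)d_i/N+\chi_i$. In the affine case $\chi_i=0$. In the bounded case, pointwise in $(s,\omega^0)$,
$$
|\chi_i|\le K\,\mathbb E_k|\Delta_i|^2/N^2,\qquad |\Delta_i|\le2K,\qquad |\bar d|\le2K.
$$
In both cases,
$$
|\langle\chi_i,\bar d\rangle|\le C\,\mathbb E_k\|\Delta_i\|^2/N^2,\qquad \|\chi_i\|^2\le C\,\mathbb E_k\|\Delta_i\|^2/N^4 .
$$
The processes $m$ and $m-\bar d=\operatorname{av}_j\mathbb E_kZ_j(t,X^j_t;y)$ take values in $D$. Differentiating the monotonicity inequality along the segment between them gives $\langle f'(m)\bar d,\bar d\rangle\ge0$. Consequently,
$$
\operatorname{av}_i\langle\mathbb E_k\eta_i,\bar d\rangle\le\frac{C(R_k+h_k)}{N^2},\qquad \big(\operatorname{av}_i\|\mathbb E_k\eta_i\|\big)^2\le C\Big(\frac{R_k}{N^2}+\frac{h_k}{N^3}\Big). \tag{4.6}
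$$

*Step 3: regrets.* Suppose $I_{k+1}=i$. The actor's new regret is $r_i(y,y+\eta_i)\le C\|\eta_i\|^2$. For $j\ne i$, (3.2) and (3.3) at the boundary $(t,X^j_t)$ give
$$
r_j(w^j,y+\eta_i)\le r_j(w^j,y)+\langle\eta_i,Z_j(w^j)-Z_j(y)\rangle+C\|\eta_i\|^2 .
$$
The two factors of the inner product are independent given $\mathcal G_k$, so its conditional expectation is $\langle\mathbb E_k\eta_i,d_j\rangle$. Averaging over $j$ and $i$ yields
$$
\mathbb E_kR_{k+1}\le\Big(1-\frac1N\Big)R_k+\operatorname{av}_i\Big\langle\mathbb E_k\eta_i,\bar d-\frac{d_i}N\Big\rangle+C\operatorname{av}_i\mathbb E_k\|\eta_i\|^2 .
$$
By (4.4)–(4.6) and the Cauchy–Schwarz inequality,
$$
\mathbb E_kR_{k+1}\le\Big(1-\frac1N+\frac{C_1}{N^2}\Big)R_k+\frac{C_1h_k}{N^2}. \tag{4.7}
$$

*Step 4: beliefs.* The new difference $w^j_{k+1}-y_{k+1}$ equals $w^j-y-\eta_i$ if $I_{k+1}=i\ne j$. It equals $-\eta_j$ if $I_{k+1}=j$. Thus
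$$
\mathbb E_kS^j_{k+1}\le\Big(1-\frac1N\Big)S_k^j+2\sqrt{S^j_k}\,\operatorname{av}_i\|\mathbb E_k\eta_i\|+\operatorname{av}_i\mathbb E_k\|\eta_i\|^2 .
$$
Using $2x\sqrt S\le S/(2N)+2Nx^2$ together with (4.5) and (4.6), we obtain
$$
\mathbb E_kS^j_{k+1}\le qS_k^j+\frac{C_2R_k}N+\frac{C_2h_k}{N^2}. \tag{4.8}
$$
Take $N_0\ge8C_1$. The coefficient of $R_k$ in (4.7) is then at most $1-3/(4N)$. Hence $V_k^j:=R_k+S_k^j/(4C_2)$ satisfies
$$
\mathbb EV^j_{k+1}\le q\,\mathbb EV^j_k+CA_k/N^2 .
$$
The initial moment bounds and (3.2) give $\mathbb EV_0^j\le C$. Iteration proves (4.2).

*Step 5: the residual.* For $t\in[\tau_k,\tau_{k+1}]$, the residual is at most $K\|m_k-\bar Z(t,X_t;y_k)\|_t$. The difference in this norm equals
$$
\operatorname{av}_j\big[\zeta^j_k-Z_j(t,X^j_t;w^j_k)\big]+\operatorname{av}_j\big[Z_j(t,X^j_t;w^j_k)-Z_j(t,X^j_t;y_k)\big].
$$
Given $\mathcal G_k$, the terms of the first average are independent and centered. By (3.4), that average has mean square at most $CA_k/N$. By (3.1), the second has mean square at most $Ce_k$. ∎

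### 4.2. Convergence to the restarted equilibrium

**Proposition 4.2 (Continuation equilibria and bounded execution).** *Under the hypotheses of Theorem 4.1, every boundary $(t,\xi)$ has a unique continuation mean field equilibrium $\mathcal Y(t,\xi)$, and it is Lipschitz in $\xi$. For every schedule,*
$$
\max_j\sup_{t<\bar t}\mathbb E\big(|X^j_t|^2+|\alpha^j_t|^2\big)\le C. \tag{4.9}
$$
*In particular, $X_t$ has a limit $X_{\bar t}$ as $t\uparrow\bar t$, almost surely and in $L^2$.*

*Proof.* Start the protocol at $(t,\xi)$ and place every opportunity at time $t$. The preceding proof applies with $h_k=0$ and a finite initial value $V_0^j$. It gives $\mathbb E\operatorname{Res}(t,\xi;y_k)^2\to0$. Hence some sequence of price paths has residual tending to zero. This sequence is Cauchy by Lemma 3.2, and its limit has zero residual by (3.1). Lemma 3.2 also gives uniqueness and Lipschitz dependence.

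Since $A_k\le T$, the right sides of (4.2) and (4.3) are bounded. Apply Lemma 3.2 with $\xi'=0$ and the constant price path $y'=f^{\rm ter}(\varphi_1(0))$, whose residual is bounded. For $t\in[\tau_k,\tau_{k+1})$ this yields
$$
\mathbb E\|y_k\|_t^2\le C\big(1+\max_j\mathbb E|X^j_t|^2\big).
$$
By (4.2) and (2.4), the same bound holds for $\mathbb E|\alpha^j_t|^2$. Gronwall's inequality proves (4.9). The drifts are therefore square integrable up to $\bar t$, which gives the limit. ∎

**Theorem 4.3 (Zeno completion).** *Let Assumptions 2.1–2.3 hold, let $N\ge N_0$, and suppose $\bar t<T$. Then*
$$
\mathbb E\|y_k-\mathcal Y(\bar t,X_{\bar t})\|_{\bar t}^2+\max_j\mathbb E\|w^j_k-\mathcal Y(\bar t,X_{\bar t})\|_{\bar t}^2\longrightarrow0 .
$$
*By (2.4), each player's feedback on $[\bar t,T]$ therefore converges in mean square to her feedback in the equilibrium restarted from the states reached.*

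*Proof.* By (4.1), $\sum_kA_k\le NT$. Hence $A_k\to0$, and $e_k\to0$ by (4.2).

Fix $k$ and move all opportunities after the $k$th to $\bar t$. This leaves $y_k$ and the $w_k^j$ unchanged. Let $X^{(k)}$ be the resulting state. Applied to the modified schedule, (4.3) gives
$$
\mathbb E\operatorname{Res}(\bar t,X^{(k)}_{\bar t};y_k)^2\le C(e_k+A_k+\bar t-\tau_k)\longrightarrow0 .
$$
The processes $X^{(k)}$ and $X$ agree up to $\tau_k$, have the same noises, and both satisfy (4.9). Thus $\mathbb E|X^{(k),j}_{\bar t}-X^j_{\bar t}|^2\le C(\bar t-\tau_k)^2$. Lemma 3.2 gives the convergence of $y_k$, and $e_k\to0$ gives that of the beliefs. ∎

**Remark 4.4.** The counterexample in [9] has two scalar populations with dynamics $\dot x=\alpha$ and control cost $\alpha^2/2$. The terminal costs are $\frac12(x-4\bar x_2)^2$ and $\frac12(x+4\bar x_1)^2$, where $\bar x_1,\bar x_2$ are the population means. Take populations of equal size with features $(x,0)$ and $(0,x)$. Up to terms that do not affect responses, this is our LQ model with $g_i=x^2/2$ and $f^{\rm ter}(z)=8(-z_2,z_1)$. This map is skew-symmetric, hence monotone. Whole-population revisions can make the plans diverge in this game. By Theorem 4.3, individual revisions in random order make them converge, for large $N$ and every accumulating schedule.

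## 5. Finite-population Nash properties

A small residual at each time concerns only the future. To describe the whole realized path, we must also control how the executed errors add up.

### 5.1. Comparison of approximate equilibrium flows

**Definition 5.1.** Let $\varepsilon\in L^1(0,T)$ be nonnegative. An adapted square-integrable solution $(X,\alpha)$ of (2.1) is an *$\varepsilon$-flow* if, for almost every $t$, there is a random price path $y(t):\Omega^1\to\mathbb L_t$ with
$$
\mathbb E\operatorname{Res}(t,X_t;y(t))^2+\max_i\mathbb E\big|\alpha^i_t-a_i^{y(t)}(t,X^i_t)\big|^2\le\varepsilon(t)^2 .
$$

**Lemma 5.2 (Comparison).** *Under Assumptions 2.1–2.3, consider an $\varepsilon$-flow and an $\varepsilon'$-flow with the same initial states and noises. Put $\Theta=\int_0^T(\varepsilon+\varepsilon')\,dt$. Then*
$$
\max_i\mathbb E\sup_{s\le T}|X^i_s-X'^i_s|^2\le C\Theta^2,
$$
*and, for almost every $t$,*
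$$
\mathbb E\|y(t)-y'(t)\|_t^2\le C\big(\varepsilon(t)+\varepsilon'(t)+\Theta\big)^2 .
$$

*Proof.* Let $u(t)=\max_i(\mathbb E\sup_{s\le t}|X^i_s-X'^i_s|^2)^{1/2}$. By Lemma 3.2,
$$
\big(\mathbb E\|y(t)-y'(t)\|^2_t\big)^{1/2}\le C\big(\varepsilon(t)+\varepsilon'(t)+u(t)\big).
$$
By (2.4), the same bound holds for the $L^2$ difference of each player's drifts. Minkowski's inequality gives $u(t)\le C\int_0^t(\varepsilon+\varepsilon'+u)\,ds$. Gronwall's inequality proves both claims. ∎

Let $0<\delta\le1$. A schedule is *$\delta$-dense* if $\bar t=T$ and $\tau_{k+N}-\tau_k\le\delta$ for all $k$. There is no lower bound on the gaps, so arbitrarily large bursts of revisions are allowed.

For such a schedule, grouping (4.1) into blocks of $N$ terms gives $A_k\le\delta\sum_{p\ge0}e^{-p}\le2\delta$. If $t\in[\tau_k,\tau_{k+1})$, then $t\le(k/N+1)\delta$, so $q^k\le Ce^{-t/(2\delta)}$. Theorem 4.1 yields
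$$
e_k+\mathbb E\operatorname{Res}(t,X_t;y_k)^2\le C\Big(e^{-t/(2\delta)}+\frac\delta N\Big). \tag{5.1}
$$
By (2.4), the replanning process is therefore an $\varepsilon_*$-flow with $y(t)=y_k$, where
$$
\varepsilon_*(t):=C\Big(e^{-t/(4\delta)}+\sqrt{\delta/N}+\frac1N\Big),\qquad \int_0^T\varepsilon_*\,dt\le C\Big(\delta+\frac1N\Big). \tag{5.2}
$$
The term $1/N$ in $\varepsilon_*$ is included for use in Section 5.3.

### 5.2. Recovery of the closed-loop Nash trajectories

Consider a smooth monotone game on the torus with a Lipschitz Hamiltonian and i.i.d. initial states. Trajectories are lifted to $\mathbb R^d$. For $x=(x^1,\dots,x^N)$, let $\mu_x$ be the empirical measure and let $\mu_x^{-i}$ be that of the players other than $i$.

As in [3], let $(v^{N,i})_i$ be the classical solution of the Nash system for the costs $F(x^i,\mu_x^{-i})$ and $G(x^i,\mu_x^{-i})$. The closed-loop Nash equilibrium is
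$$
dY^i_t=-D_pH\big(Y^i_t,D_{x^i}v^{N,i}(t,Y_t)\big)\,dt+\sqrt2\,dB^i_t+\beta\,dW_t,\qquad Y_0=X_0.
$$
We use two results of [3], both valid under these hypotheses.

**(F1)** [3, Chapters 4–5]. The mean field game system with common noise, started from any $(t,\mu)$, has a unique solution $(u_s,\mu_s)_{s\ge t}$. It is adapted to the increments of $W$ after $t$. The master field $U(t,x,\mu):=u_t(x)$ has a gradient $D_xU$ that is Lipschitz in $\mu$ for the 1-Wasserstein distance, uniformly in $(t,x)$.

**(F2)** [3, Chapter 6]. For every $i$,
$$
\mathbb E\int_0^T\big|D_{x^i}v^{N,i}(t,Y_t)-D_xU(t,Y^i_t,\mu_{Y_t}^{-i})\big|^2dt\le \frac C{N^2}.
$$

**Theorem 5.3 (Closed-loop Nash trajectories in a single run).** *Consider a smooth monotone game on the torus with a Lipschitz Hamiltonian, any $\beta\ge0$, and i.i.d. initial states. For $N\ge N_0$, any initial beliefs as in Section 2.3, and any $\delta$-dense schedule,*
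$$
\max_i\Big(\mathbb E\sup_{t\le T}|X^i_t-Y^i_t|^2\Big)^{1/2}\le C\Big(\delta+\frac1N\Big).
$$

*Proof.* We show that $Y$ is an $\varepsilon'$-flow with $\int_0^T\varepsilon'\,dt\le C/N$.

Fix $t$ and a deterministic configuration $x$. Take the solution in (F1) started from $(t,\mu_x)$. Set $y_s=F(\cdot,\mu_s)$ for $s<T$ and $y_T=G(\cdot,\mu_T)$. After translation by $\beta W$, the backward equation of the system is (A.1) with price $y$. Hence $a^y(s,\cdot)=-D_pH(\cdot,Du_s)$. The forward equation says that $\mu_s$ is the conditional law, given $W$, of a state with initial law $\mu_x$ under this feedback. Therefore
$$
\operatorname{Res}(t,x;y)=0,\qquad a^y(t,x^i)=-D_pH\big(x^i,D_xU(t,x^i,\mu_x)\big).
$$
This construction uses only the increments of $W$ after $t$, so we may substitute $x=Y_t$. We obtain a price path $y'(t)$ with zero residual at $(t,Y_t)$.

The 1-Wasserstein distance between $\mu_x$ and $\mu_x^{-i}$ is at most $C/N$. By (F1), player $i$'s Nash control therefore differs from $a^{y'(t)}(t,Y^i_t)$ by at most
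$$
C\big|D_{x^i}v^{N,i}(t,Y_t)-D_xU(t,Y^i_t,\mu^{-i}_{Y_t})\big|+C/N.
$$
By exchangeability, the $L^2$ norm $\varepsilon'(t)$ of this bound does not depend on $i$. By (F2), $\int_0^T\varepsilon'\,dt\le C/N$. Lemma 5.2 and (5.2) finish the proof. ∎

In particular, suppose $\delta=o(N^{-1/2})$. Then, for every Lipschitz function $\psi$ on path space,
$$
N^{-1/2}\sum_i\big(\psi(X^i)-\psi(Y^i)\big)\longrightarrow0\quad\text{in }L^2.
$$
For such observables, replanning has the same limiting fluctuations as the Nash equilibrium. Those fluctuations are studied in [6].

### 5.3. Incentives to follow the protocol

A *deviation* of player $i$ consists of a control and a rule for posting. The control is any square-integrable nonanticipative process. Initially and at her own opportunities, she may post any $D$-valued path. A post may depend on $X_0$, on the common noise as above, on her own past noise, and on the history of labels and posts. It may not depend on noise that other players have not yet reported. The other players continue to follow (2.7).

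**Theorem 5.4 (Approximate Nash property).** *Let Assumptions 2.1–2.3 hold in the bounded case. For $N\ge N_0$, any $\delta$-dense schedule, and any deviation of any player $i$,*
$$
\mathcal J_i(\text{protocol})\le\mathcal J_i(\text{deviation})+C\Big(\delta+\frac1N\Big).
$$

*Proof.* Take $i=1$ and fix $z^\circ\in D$. Define the *reduced game* by replacing player 1 with a dummy who has a constant state, control cost $|\alpha|^2$, and constant feature $z^\circ$. The reduced game satisfies the same assumptions.

*Step 1: posts have a small effect, however often they change.* We claim that, whatever player 1 posts, players $2,\dots,N$ and the dummy form an $\varepsilon_*$-flow of the reduced game, with $y(t)=y_k$.

Repeat the proof of Theorem 4.1 with the whole path $B^1$ included in $\mathcal G_k$, and with $r_1=0$ and $d_1=0$. The estimates for actors $i\ge2$ are unchanged. In particular, $m-\bar d$ still takes values in $D$, since $\zeta^1$ does.

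Player 1 is drawn with probability $1/N$, and then $\|\eta_1\|\le C/N$. Since $\|\bar d\|^2\le CR_k$, this adds at most
$$
\frac1N\Big(\frac{C\sqrt{R_k}}N+\frac C{N^2}\Big)\le\frac{R_k}{8N}+\frac C{N^3}
$$
to (4.7). The coefficient of $R_k$ remains at most $1-3/(4N)$, because $N\ge8C_1$.

The same draw adds $C/N^2$ to $\operatorname{av}_i\|\mathbb E_k\eta_i\|$ and $C/N^3$ to $\operatorname{av}_i\mathbb E_k\|\eta_i\|^2$. Thus (4.8) holds for $j\ge2$ with $h_k+1/N$ in place of $h_k$ and a larger $C_2$. Hence
$$
\max_{j\ge2}\mathbb E S^j_k\le C\big(q^k+\delta/N+1/N^2\big).
$$
In Step 5, the residual of the reduced game has one extra term, $K\|\zeta^1_k-z^\circ\|_t/N\le C/N$. This proves the claim.

*Step 2: a price path that player 1 cannot affect.* Let $X^\circ$ be the flow obtained when player 1 always posts $z^\circ$, and set
$$
p_s=f_s\Big(\frac1N\Big(z^\circ+\sum_{j\ge2}\varphi_j(X^{\circ,j}_s)\Big)\Big).
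$$
This process depends neither on $B^1$ nor on player 1's actual strategy. By Step 1 and Lemma 5.2, every strategy of player 1 gives
$$
\mathbb E\sup_s|f_s(z_s)-p_s|\le C(\delta+1/N).
$$
Since $\varphi_1$ is bounded, replacing the realized price by $p$ changes her cost by $O(\delta+1/N)$.

Now condition on $X_0$, the labels, and $B^2,\dots,B^N$. Then $p$ is a fixed price path and $\alpha^1$ is an admissible control. By (2.5),
$$
\mathcal J_1=\mathbb E\,J_1(0,X_0^1;a_1^p,p)+\mathbb E\int_0^T\ell_1^p(t,X^1_t,\alpha^1_t)\,dt+O(\delta+1/N), \tag{5.3}
$$
uniformly over her strategies. The first term does not depend on her strategy, and the second is nonnegative. It remains to bound the second term under the protocol.

*Step 3: the loss is quadratic in the forecast error.* Let $k(t)$ be the index with $t\in[\tau_k,\tau_{k+1})$. Under the protocol, (2.6) bounds the second term of (5.3) by
$$
K\int_0^T\mathbb E\|w^1_{k(t)}-p\|_t^2\,dt.
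$$
Let $\hat y$ be the equilibrium of the reduced game from $(0,X_0)$, and let $\hat X$ follow the feedbacks $a_j^{\hat y}$. Given $X_0$, the players' trajectories are independent as random variables on $\Omega^1$. By (3.4), $\hat X$ is therefore a $CN^{-1/2}$-flow with price path $\hat y$. For the same reason,
$$
\mathbb E\big\|f\big(\operatorname{av}_j\varphi_j(\hat X^j)\big)-\hat y\big\|_0^2\le C/N,
$$
where the features are those of the reduced game.

Use Lemma 5.2 to compare $\hat X$ first with $X^\circ$, and then with the flow in which player 1 complies. This gives
$$
\mathbb E\|p-\hat y\|_0^2\le C\Big(\delta^2+\frac1N\Big),\qquad \mathbb E\|y_{k(t)}-\hat y\|_t^2\le C\Big(e^{-t/(2\delta)}+\delta^2+\frac1N\Big).
$$
Estimate (5.1), for the original game, bounds $\mathbb E\|w^1_{k(t)}-y_{k(t)}\|_t^2$. Adding the three bounds and integrating in $t$ gives $C(\delta+1/N)$. ∎

In the bounded case, removing a player's own feature from the aggregate changes her cost by $O(1/N)$. The theorem therefore also holds for the cost convention of Section 5.2.

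### 5.4. A counterexample: replanning too often

The preceding bounds improve as revisions become more frequent. Without monotonicity, more frequent revision can destroy convergence.

**Proposition 5.5 (A sharp logarithmic threshold).** *There is an LQ model satisfying Assumptions 2.1 and 2.3 that has a unique continuation mean field equilibrium at every boundary and zero equilibrium control from $X_0=0$. In this model there is a fixed erroneous initial belief with the following property. Take $X_0=0$, $\tau_k=\min(k\delta/N,T)$, and $1/\delta=c\log N$. Then, as $N\to\infty$,*
$$
M_N:=\operatorname{av}_j\mathbb E\int_0^T|\alpha_t^j|^2dt\longrightarrow\begin{cases}0,&0<c<24/13,\\ \infty,&c>24/13.\end{cases}
$$

*Proof.* Take $T=3$ and no common noise. The state is $(x,v)\in\mathbb C^2$, viewed as a real vector, and
$$
dx=v\,dt+dB,\qquad dv=\alpha\,dt,
$$
where $B$ is a complex Brownian motion with $\mathbb E|B_t|^2=t$. Let $L=|\alpha|^2/2$, $g=0$, $\varphi(x,v)=(x,v)$, $f^{\rm run}=0$, and
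$$
f^{\rm ter}(z)=-z_1(c_1,c_2),\qquad c_1=-\tfrac94,\qquad c_2=\tfrac72+2\mathrm i .
$$
Identify the terminal price $-w(c_1,c_2)$ with $w\in\mathbb C$, and let every initial belief be $w=1$. The response to $w$ is $\alpha_t=(c_1(3-t)+c_2)w$. From $(t,x,v)$, the forecast of the terminal position is $x+(3-t)v+\gamma(t)w$, where
$$
\gamma(t)=\big(\tfrac74+\mathrm i\big)(3-t)^2-\tfrac34(3-t)^3 .
$$
The equilibrium equation is $(1-\gamma(t))w=\operatorname{av}_j(x^j+(3-t)v^j)$. Since $\gamma\ne1$ on $[0,3]$, it has a unique solution, and this solution is zero at the zero configuration.

Next,
$$
\operatorname{Re}\gamma(t)-1=\tfrac14(t-1)(2-t)(11-3t).
$$
Its primitive $\Gamma(t)=\int_0^t(\operatorname{Re}\gamma-1)\,ds$ has $\Gamma(1)=-101/48$ and satisfies
$$
\Gamma(t)\le-t/C,\qquad \max_{s\le t}\big(\Gamma(t)-\Gamma(s)\big)=\Gamma(2)-\Gamma(1)=\tfrac{13}{48}. \tag{5.4}
$$
The first bound damps the initial error. The second amplifies the variance of noise entering at time 1 by the factor $e^{13/(24\delta)}=N^{13c/24}$. Appendix B deduces from (5.4) that, for large $N$,
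$$
M_N\ge C^{-1}\delta^2N^{13c/24-1}-C/N,
$$
and that $M_N\le C\delta$ if $c<24/13$. These two bounds prove the proposition. ∎

## 6. Conclusion

In the monotone games considered here, approximate equilibrium does not require repeated play. Individual best responses in random order contract the continuation regret at a rate per revision that does not depend on the revision times. This gives convergence at Zeno accumulations. Frequent revision gives an approximate Nash equilibrium when interactions are bounded. For smooth games on the torus with Lipschitz Hamiltonian, it also recovers the closed-loop Nash trajectories up to $O(\delta+1/N)$.

The results require a public aggregate of plans, uniformly drawn revisers, and a sufficiently large population, and the constants depend on the horizon. It remains open whether the board can be replaced by reconstruction from noisy local observations, in the spirit of [9], without losing these rates.

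## Appendix A. Verification for the two model classes

### A.1. Smooth games on the torus

*Features.* Take $\mathcal H=W^{n,2}(\mathbb T^d)$ with an integer $n>d/2+3$, so that $\mathcal H\subset C^3$. Define $\varphi(x)$ by $\langle h,\varphi(x)\rangle=h(x)$. This map is bounded and Lipschitz.

Let $D=\{\int\varphi\,d\mu:\mu\in\mathcal P(\mathbb T^d)\}$. It is a compact convex copy of $\mathcal P(\mathbb T^d)$, and the distance on it is the dual Sobolev distance. Set $f^{\rm run}(\int\varphi\,d\mu)=F(\cdot,\mu)$ and $f^{\rm ter}(\int\varphi\,d\mu)=G(\cdot,\mu)$. Let $\Pi$ be any closed ball containing both ranges. The first two functional derivatives of $F$ and $G$ are smooth kernels, so they define bounded linear and bilinear maps on the dual Sobolev space. Taylor's formula gives Assumption 2.1 in the bounded case.

*The backward equation.* Suppose first that $H$ is convex in $p$ and has bounded derivatives of positive order. Let $P_t=e^{t\Delta}$ be the heat semigroup. For a price path $w$, put $\tilde w_s(x)=w_s(x+\beta W_s)$ and $\tilde H_s(x,p)=H(x+\beta W_s,p)$. Consider
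$$
v_t=\mathbb E^0\Big[\int_{[t,T]}P_{s-t}\tilde w_s\,\nu(ds)-\int_t^TP_{s-t}\tilde H_s(\cdot,Dv_s)\,ds\,\Big|\,\mathcal F^0_t\Big]. \tag{A.1}
$$
We have $\|DP_th\|_\infty\le Ct^{-1/2}\|h\|_\infty$. For large $\kappa$, the right side of (A.1) is therefore a contraction in the norm $\sup_te^{-\kappa(T-t)}\operatorname{ess\,sup}\|v_t\|_{C^1}$. So (A.1) has a unique bounded solution $v^w$.

Start the Picard iterates from zero. Successively for $l=1,2,3$, they satisfy
$$
\|D^lv^{\rm new}_t\|_\infty\le C+C\int_t^T(s-t)^{-1/2}\big(1+\|D^lv_s^{\rm old}\|_\infty\big)\,ds.
$$
Here the norms include the essential supremum over $\omega^0$, and $C$ uses the bounds of lower order. The same weight bounds the iterates uniformly. Hence $v^w$ is bounded in $C^{2,1}$ in space, uniformly in $w$.

Define $a^w(t,x)=-D_pH(x,Dv^w_t(x-\beta W_t))$. It is bounded and Lipschitz in $x$. To estimate its dependence on $w$, fix $t_0$ and put $\phi(t)=\mathbb E^0[\|Dv^w_t-Dv^{w'}_t\|_\infty\mid\mathcal F^0_{t_0}]$, where the norm is now spatial. For $t\ge t_0$, (A.1) gives
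$$
\phi(t)\le C|w-w'|_{t_0}+C\int_t^T(s-t)^{-1/2}\phi(s)\,ds .
$$
The singular Gronwall inequality yields
$$
\|Dv^w_{t_0}-Dv^{w'}_{t_0}\|_\infty\le C|w-w'|_{t_0}, \tag{A.2}
$$
which proves (2.4).

*Verification.* Write $v=v^w$. By (A.1), for each $x$ the process
$$
v_t(x)+\int_0^t\big(\Delta v_s-\tilde H_s(\cdot,Dv_s)+\tilde w_s\big)(x)\,ds
$$
is an $\mathbb F^0$-martingale, and so has a continuous version. With the $C^{2,1}$ bound, this makes $t\mapsto v_t$ continuous in $C^2$.

For an admissible control, $\tilde X=X-\beta W$ solves $d\tilde X=\alpha\,dt+\sqrt2\,dB'$. On each interval $[s,s']$ of a partition of $[t,T]$, write
$$
v_{s'}(\tilde X_{s'})-v_s(\tilde X_s)=\big[v_{s'}(\tilde X_{s'})-v_{s'}(\tilde X_s)\big]+\big[v_{s'}(\tilde X_s)-v_s(\tilde X_s)\big].
$$
Apply Itô's formula conditionally on $W$ to the first bracket, and the martingale property to the second. Taking expectations and refining the partition gives
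$$
J(t,\xi;\alpha,w)=\mathbb E^0v_t(\xi-\beta W_t)+\mathbb E\int_t^T\ell^w(s,X_s,\alpha_s)\,ds,
$$
where
$$
\ell^w(s,x,\alpha)=L(x,\alpha)+\alpha\cdot p+H(x,p),\qquad p=Dv_s(x-\beta W_s).
$$
Since $D^2_{pp}H\le CI$, the definition of $L$ implies $\ell^w\ge|\alpha+D_pH(x,p)|^2/(2C)$. If $\alpha=-D_pH(x,p')$, then
$$
\ell^w=H(x,p)-H(x,p')-D_pH(x,p')\cdot(p-p')\le C|p-p'|^2 .
$$
Together with (A.2), this proves Assumption 2.3.

*Quadratic Hamiltonian.* Replace $|p|^2/2$ by a smooth convex function $H_M(p)$ that equals it for $|p|\le M$ and has bounded derivatives of positive order. The verification identity also holds conditionally on $\mathcal F_t^0$, so $v$ is the translated conditional value function. The Lagrangian does not depend on $x$. Using the same control from two starting points gives
$$
\|Dv\|_\infty\le(T+1)\sup_{h\in\Pi}\|Dh\|_\infty .
$$
If $M$ exceeds this bound, $v$ solves (A.1) for $|p|^2/2$, and the verification argument applies unchanged.

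### A.2. LQ games

Write $b=\mathsf Ax+\mathsf B\alpha$, $L=\frac12(x^\top\mathsf Qx+\alpha^\top\mathsf R\alpha)$, $g=\frac12x^\top\bar{\mathsf Q}x$, and $\varphi(x)=\Phi x$. With $D=\Pi=\mathcal H$, Assumption 2.1 holds in the affine case.

Let $\mathsf P_t$ solve the standard one-player Riccati equation. Let $\mathsf T(s,t)$ be the transition matrix of $\mathsf A-\mathsf B\mathsf R^{-1}\mathsf B^\top\mathsf P$. Set
$$
\pi_t=\mathbb E^0\Big[\int_{[t,T]}\mathsf T(s,t)^\top\Phi^*w_s\,\nu(ds)\,\Big|\,\mathcal F_t^0\Big],\qquad a^w(t,x)=-\mathsf R^{-1}\mathsf B^\top(\mathsf P_tx+\pi_t).
$$
The process $\pi$ is linear in $w$, and $|\pi_t|\le C|w|_t$. This gives (2.4) and the bound on the cost.

Apply Itô's formula to $\frac12X_t^\top\mathsf P_tX_t+\pi_t\cdot X_t$. The covariation terms do not depend on the control. Completing the square gives (2.5) with $\ell^w=\frac12(\alpha-a^w)^\top\mathsf R(\alpha-a^w)$, and (2.6) follows.

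## Appendix B. Calculations for the counterexample

We use the model of Proposition 5.5, take $N$ large, and consider indices $k\le3N/\delta$. Let $m_k$ be the average posted terminal position, so that a reviser adopts the belief $m_k$. Put
$$
\bar w_k=\operatorname{av}_jw^j_k,\qquad u_k=m_k-\bar w_k,\qquad S_k=\operatorname{av}_j|m_k-w_k^j|^2 .
$$

*The residual recursion.* If $i$ acts at $t=\tau_{k+1}$, her post changes by $\gamma(t)(m_k-w^i_k)+B^i_t-B^i_{\theta^i_k}$. Hence
$$
u_{k+1}=\Big(1+\frac{\gamma(t)-1}N\Big)u_k+\xi_{k+1},
$$
where
$$
\mathbb E_k\xi_{k+1}=0,\qquad \mathbb E_k|\xi_{k+1}|^2=\frac{|\gamma(t)-1|^2(S_k-|u_k|^2)+h_k}{N^2}. \tag{B.1}
$$
Orthogonality of martingale differences gives
$$
\mathbb E|u_k|^2=\Psi_{0,k}|u_0|^2+\sum_{l=1}^k\Psi_{l,k}\,\mathbb E|\xi_l|^2. \tag{B.2}
$$
Here, by expanding logarithms and comparing with a Riemann sum,
$$
\Psi_{l,k}:=\prod_{n=l+1}^k\Big|1+\frac{\gamma(\tau_n)-1}N\Big|^2=\exp\Big(\frac2\delta\big(\Gamma(\tau_k)-\Gamma(\tau_l)\big)+O\Big(\frac1{\delta N}\Big)\Big).
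$$
For $t\in[\tau_k,\tau_{k+1})$, the state equation also gives
$$
u_k=(\gamma(t)-1)\bar w_k+\int_0^t(3-s)\operatorname{av}_j\alpha^j_s\,ds+\operatorname{av}_jB^j_{\theta^j_k}. \tag{B.3}
$$
The last term has mean square at most $3/N$. Moreover, $2|w_k^j|\le|\alpha^j_t|\le C|w^j_k|$.

*Lower bound.* Take $\tau_k\in[2-\delta,2]$. In (B.2), keep only the indices $l$ with $\tau_l\in[1,1+\delta]$. There are at least $N$ of them. For each, (4.1) gives $A_{l-1}\ge\delta/2$, and (5.4) gives $\Psi_{l,k}\ge C^{-1}N^{13c/24}$. By (B.1),
$$
\mathbb E|u_k|^2\ge C^{-1}\delta N^{13c/24-1}.
$$
Integrating over these times and using (B.3), we obtain
$$
C^{-1}\delta^2N^{13c/24-1}\le\int_0^3\mathbb E|u_{k(t)}|^2dt\le C\Big(M_N+\frac1N\Big).
$$

*Upper bound.* Expanding the square, with $\gamma=\gamma(\tau_{k+1})$, gives
$$
\mathbb E_kS_{k+1}=\Big(1-\frac1N\Big)S_k+\frac{2\operatorname{Re}\gamma}N\Big(|u_k|^2-\frac{S_k}N\Big)+\frac{|\gamma|^2S_k+h_k}{N^2}\le qS_k+\frac{C|u_k|^2}N+\frac{h_k}{N^2}.
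$$
Put $\Sigma_S=N^{-1}\sum_k\mathbb ES_k$ and $\Sigma_u=N^{-1}\sum_k\mathbb E|u_k|^2$. Since $\sum_kA_k\le3N$, summation yields $\Sigma_S\le C(1+\Sigma_u)$.

By (5.4), $\Psi_{0,k}\le Ce^{-k/(CN)}$ and $\Psi_{l,k}\le CN^{13c/24}$. Thus (B.1) and (B.2) give
$$
\Sigma_u\le C+C\delta^{-1}N^{13c/24-1}(1+\Sigma_S).
$$
If $c<24/13$, the coefficient of $1+\Sigma_S$ tends to zero, so $\Sigma_S+\Sigma_u\le C$. Each step lasts at most $\delta/N$, and therefore
$$
\int_0^3\mathbb E\big(S_{k(t)}+|u_{k(t)}|^2\big)\,dt\le C\delta .
$$
Since $|\gamma-1|$ is bounded below, (B.3) and Gronwall's inequality give $\int_0^3\mathbb E|\bar w_{k(t)}|^2dt\le C(\delta+1/N)$. Finally, $\operatorname{av}_j|w^j_k|^2\le|\bar w_k|^2+S_k$, so $M_N\le C\delta$.
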